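# Matching the Optimal Projection for Dictionaries with Two Nonzeros per Atom

Claude

*Autonomous unpublished manuscript*

***Abstract*—The guarantee for signal space iterative hard thresholding (SSIHT) assumes an efficient near optimal projection onto the $k$-sparse signals of a dictionary. The method was tested on a dictionary generated by atoms with two nonzero entries, for which no such projection was known. We ask whether one exists, and how the answer depends on the number of nonzeros per atom. For two nonzeros of equal magnitude, we find in polynomial time $O(k)$ atoms that approximate a given signal at least as well as the best $k$ atoms. For two arbitrary nonzeros, $O(k\log k)$ atoms suffice. Nothing is assumed about coherence, conditioning or linear dependencies. Since the near optimality constant is exactly one, SSIHT then succeeds under the D-RIP alone. Unless P = NP, a constant factor of extra atoms is necessary with two nonzeros, and no constant factor suffices with three.**

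## I. Introduction

Consider measurements $y=Mx_0+e$, where $M\in\mathbb R^{m\times d}$, $e$ is noise, and $x_0$ is a combination of at most $k$ columns (atoms) of a dictionary $D\in\mathbb R^{d\times n}$. If small sets of atoms are dependent, the coefficients of $x_0$ cannot be identified, but $x_0$ itself may be. Signal space methods [1], [2] aim at $x_0$ directly. The SSIHT of Giryes and Elad [1] starts from $\hat x^0=0$ and repeats

$$x_g=\hat x^{t-1}+\mu M^*(y-M\hat x^{t-1}),\qquad \hat x^t=P_{\hat{\mathcal S}(x_g)}x_g. \tag{1}$$

Here $P_S$ is the orthogonal projection onto the span of the atoms in $S$, and $\hat{\mathcal S}$ selects a support.

The analysis in [1] assumes that the squared error of $\hat{\mathcal S}$ is at most $C_k$ times that of the best $k$ atoms. It also requires $(C_k-1)\sigma_M^2<C_k(1-\delta_{2k})$, where $\sigma_M=\|M\|$ and $\delta_{2k}$ is the D-RIP constant. For a Gaussian matrix with $m\ll d$ this forces $C_k=1+O(m/d)$, and a restriction of this kind is inherent to inexact projected gradient methods [3]. The restriction disappears when $C_k=1$.

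The experiment in [1] uses $D=[D_1,D_2]$. Each atom of $D_1$ has two entries equal to $\pm1$, and each atom of $D_2$ combines three atoms of $D_1$. Supports are selected by thresholding, which is not near optimal there. This raises a question: *does that dictionary have an efficient near optimal projection at all?* More generally, how many nonzeros may an atom have before projection becomes intractable?

Existing results do not answer this. Giryes and Needell [4] allowed the selected support to be larger than $k$ and gave schemes for well behaved dictionaries. The lack of schemes for truly redundant ones is noted in [5]. The optimal error can be approached with $O(\kappa k)$ atoms, where $\kappa$ is a restricted condition number [6]; see [7] for a corresponding barrier. For our dictionaries $\kappa$ may be infinite. Kelner et al. [8], [9] treat ill-conditioned regression under low treewidth or few outlying eigenvalues, and neither need hold here. For unrestricted dictionaries the problem is hard even with a large increase of the support [10].

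The closest techniques come from network design. Hegde, Indyk and Schmidt [11], [12] obtained constant factor "head" and "tail" projections for graph-structured supports from the method of Goemans and Williamson [13]. Their atoms are orthonormal, so each covered vertex contributes a fixed amount of energy. In our problem the error depends on cancellations within each connected component. The special case of an exactly sparse signal and an unsigned incidence matrix falls under [13], which gives a representation with $2k$ atoms.

We obtain the following classification.

| Nonzeros per atom | Atoms that suffice for $C_k=1$ in polynomial time | NP-hard for every finite $C_k$ |
|---|---|---|
| 1 | $k$ (classical) | – |
| 2, equal magnitudes | $O(k)$ | $(1+\epsilon_0)k$ atoms |
| 2, arbitrary values | $O(k\log k)$ | $(1+\epsilon_0)k$ atoms |
| 3, even if all are $\pm1$ | – | $\zeta k$ atoms, for every constant $\zeta$ |

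The $O(k)$ bound extends to every realization of the test dictionary of [1]. One step of the proof applies to all dictionaries: it turns two constant factor procedures into a projection with $C_k=1$.

Section II gives definitions and graph tools. Section III presents the scheme, and Section IV proves its guarantees. Section V treats the limits of efficient projection.

## II. Preliminaries

Let $\Sigma_k$ be the set of combinations of at most $k$ atoms, where $1\le k\le n$. Write

$$E_z(S)=\|z-P_Sz\|^2,\qquad \eta_k(z)=\operatorname{dist}(z,\Sigma_k).$$

The $v$-th standard basis vector is $\mathbf 1_v$, and $z(X)=\sum_{v\in X}z_v$.

*Definition 2.1 ([14]):* The D-RIP constant $\delta_s$ is the least $\delta$ such that $\big|\|Mx\|^2-\|x\|^2\big|\le\delta\|x\|^2$ for all $x\in\Sigma_s$.

*Definition 2.2:* An *$(N,C)$-projection* is a procedure that, for every $z$, returns a set $S$ with $|S|\le N$ and $E_z(S)\le C\eta_k(z)^2$.

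The case $N=k$ is the definition in [1]. All data are rational, and running times are measured in their total length. Each $E_z(S)$ is a ratio of Gram determinants. Hence one can compute an integer $b$, polynomially bounded in the input length, such that

$$\|z\|^2\le2^b,\quad\text{and distinct numbers in }\{0\}\cup\{E_z(S)\}_S\text{ differ by more than }2^{-b}. \tag{2}$$

A *graph dictionary* is one whose atoms have at most two nonzeros. Its graph has the coordinates as vertices. An atom with two nonzeros is an edge, an atom with one is a loop, and zero atoms are ignored. Loops are counted as edges. The components of a support include its isolated vertices.

The following description is standard for gain graphs [15]. Take a connected subgraph with vertex set $X$, and a vector $\phi\in\mathbb R^X$ orthogonal to its atoms. If $\phi$ vanishes at a vertex, it vanishes at the neighbors and hence everywhere. So there are two cases.

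- The subgraph is *balanced*: it has a *null vector* $\phi$, unique up to scale and with no zero entry.
- The subgraph is *full*: its atoms span $\mathbb R^X$.

Connected subgraphs of a balanced graph are balanced, with the restricted null vector. Connected supergraphs of a full graph are full. Summing over the balanced components of $S$ gives

$$E_z(S)=\sum\langle z,\phi\rangle^2/\|\phi\|^2. \tag{3}$$

*Lemma 2.3 (Contraction):* Let the columns of $\Phi$ be the normalized null vectors of the balanced components of $S$. Then $\Phi^*D$ is a graph dictionary. For every $T$, the error of $\Phi^*z$ on the support $T$ in this dictionary equals $E_z(S\cup T)$.

*Proof:* The columns of $\Phi$ are an orthonormal basis of the orthogonal complement of the span of $S$. This gives the second claim. Their supports are disjoint, so an atom meets at most two of them. □

The square roots in $\Phi$ cause no computational difficulty. In a contracted instance we use only the numbers $z_u^2$, $\phi_u^2$ and $z_u/\phi_u$. These are rational when $\phi$ is scaled to be rational in the original coordinates.

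We use one approximation algorithm as a black box.

*Theorem 2.4 (Garg [16], in the quota form of [17]):* Consider a rooted graph with polynomially bounded nonnegative integer vertex prizes, and a feasible quota. In polynomial time one can find a tree that contains the root, meets the quota, and has at most twice the minimum possible number of edges.

For $\ell\ge1$, let $B(v,\ell)$ be the subgraph, including loops, induced by the vertices within distance $\ell$ of $v$. It contains every connected subgraph through $v$ with at most $\ell$ edges.

*Lemma 2.5:* The following connected subgraphs of $B(v,\ell)$, both containing $v$, can be found in polynomial time.

1. If $B(v,\ell)$ is full, a full subgraph $\mathrm{Full}(v,\ell)$ with at most $2\ell+1$ edges.
2. For vertex prizes $\pi\ge0$, a tree $\mathrm{Tree}(v,\ell,\pi)$ with at most $2\ell$ edges. Its prize is at least half that of any connected subgraph through $v$ with at most $\ell$ edges.

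*Proof:* 1) Take a breadth first spanning tree of the ball, with null vector $\phi$. Since the ball is full, one of its atoms is not orthogonal to $\phi$. Return this atom and the tree paths from $v$ to its endpoints.

2) Let $\pi_{\max}$ be the largest prize in the ball, which we may assume positive. The best prize attainable with $\ell$ edges is at least $\pi_{\max}$. Round the prizes down to multiples of $\pi_{\max}/(2\ell+2)$. The best subgraph has at most $\ell+1$ vertices, so it loses at most half its prize. Apply Theorem 2.4 in the ball for every quota, and keep the best tree with at most $2\ell$ edges. □

## III. The Projection Scheme

The scheme alternates between extending a support and pruning it. This pattern is familiar from CoSaMP [18], and the two steps play the roles of the head and tail approximations of [11].

### A. Extension

Given $S$, contract it by Lemma 2.3 and call the contracted signal $z$. The *gain* of a set $H$ is $\|P_Hz\|^2$ in this instance. For each vertex $v$ and each $1\le\ell\le k$, form candidates as follows.

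- If $B(v,\ell)$ is full, take $\mathrm{Full}(v,\ell)\cup\mathrm{Tree}(v,\ell,\pi)$ with $\pi_u=z_u^2$.
- Otherwise let $\phi$ be its null vector, and put $w_u=\phi_u^2$ and $p_u=z_u/\phi_u$. For both signs of $\phi$ and all pairs $\theta<\theta'$ of values of $p$, take $\mathrm{Tree}(v,\ell,\pi)\cup\mathrm{Tree}(v,\ell,\pi')$, where
$$\pi_u=w_u\,[p_u\le\theta],\qquad \pi'_u=w_u(p_u-\theta)^2\,[p_u\ge\theta']. \tag{4}$$
The brackets denote indicators.

Add to $S$ the nonempty candidate with the largest gain per edge. The procedure $\mathrm{Extend}(S)$ repeats this step until at least $256k$ atoms have been added or no candidate has positive gain.

### B. Pruning for arbitrary values

Keep the $2k$ entries of the input that are largest in magnitude. Then repeat the following phase until the signal is zero.

Call the $h$ nonzero coordinates *terminals*, and put $\ell=\lceil2k/h\rceil$. A terminal is *remote* if no other terminal lies within distance $2\ell$.

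1. Join each terminal that is not remote to a nearest other terminal by a shortest path.
2. For each remote $v$, select $\mathrm{Full}(v,\ell)$ if $B(v,\ell)$ is full. Otherwise select $\mathrm{Tree}(v,\ell,\pi)$ with $\pi_u=\phi_u^2$, where $\phi$ is the null vector of the ball.
3. Contract the selected edges and keep the $\lfloor3h/4\rfloor$ largest entries of the contracted signal.

The output is the set of all selected edges.

### C. Pruning for equal magnitudes

We describe this procedure for atoms $\mathbf 1_u-\mathbf 1_v$. Lemma 4.5 reduces the other sign patterns to this case. Keep the $2k$ largest entries of the input, multiply by a scale $s$, and call the result $z$.

*Growth.* This is the process of [13], modified so that growth consumes the signal. Start with singleton clusters, an empty forest $F$, and $\rho=z$. A cluster $X$ is *active* if $\rho(X)\ne0$.

Each active cluster raises a variable $\lambda_X$, initially zero, at unit rate. At the same rate it moves $\rho(X)$ toward zero, by changing $\rho$ at a vertex that has never belonged to an inactive cluster. Such a vertex exists by induction, because a union of two inactive clusters is inactive.

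The load of an edge is the sum of $\lambda_X$ over the present and past clusters that it leaves. When an edge between two clusters has load one, add it to $F$ and merge them. Stop when no cluster is active. There are $O(d)$ merges and deactivations.

*Deletion.* The final $\rho$ sums to zero on every tree of $F$, so it has a unique representation by the atoms of $F$. Keep its support $F'$.

*Spreading.* Starting from $F'$, while some component $X$ has $|X|<|z(X)|$ and an edge of the graph leaves it, add that edge.

Run these steps for each power of two $s$ with $|\log_2s|\le b+\log_2(5k)$, where $b$ is as in (2) for the thresholded input. Among the outputs with at most $14k$ edges, return the one that best approximates the thresholded input.

### D. The complete scheme

**Algorithm 1** Projection with constant one

**Require:** $D$, $z$, $k$, and an $(N,C)$-projection $\mathrm{Prune}$ with $C\ge1$.

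1. Set $R=\emptyset$ and $L=\lceil\log_2(26C)\rceil$.
2. Repeat $2b$ times:
   - Obtain $S$ from $R$ by $L$ applications of $\mathrm{Extend}$.
   - Set $R^+=\mathrm{Prune}(P_Sz)$.
   - Record $U=\mathrm{Extend}(S)\cup R^+$, and set $R=R^+$.
3. Return the recorded set with the smallest $E_z(U)$.

Extension always refers to the signal $z$. Pruning is applied to the current approximation $P_Sz$, and may select atoms outside $S$.

## IV. Guarantees

*Theorem 4.1:* For every graph dictionary, signal $z$ and sparsity $k$, Algorithm 1 runs in polynomial time and returns a set $U$ with

$$\|z-P_Uz\|\le\min_{|T|\le k}\|z-P_Tz\|. \tag{5}$$

With the pruning of Section III-B, $|U|=O(k\log(2k))$. If the nonzeros within each atom have equal magnitude, the pruning of Section III-C gives $|U|=O(k)$. The implied constants are absolute.

*Corollary 4.2:* Let $D=[D_1,D_2]$, where $D_1$ is a graph dictionary and each atom of $D_2$ combines at most $q$ atoms of $D_1$. Then $D$ has a polynomial time $(N,1)$-projection with $N=O(qk\log(2qk))$, and with $N=O(qk)$ if $D_1$ has equal magnitudes within each atom. Use it in (1) with $\mu=1$. If $\delta=\delta_{2N+k}<1/2$, then for every $x_0\in\Sigma_k$,

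$$\|\hat x^t-x_0\|\le(2\delta)^t\|x_0\|+\frac{2\sqrt{1+\delta}}{1-2\delta}\|e\|. \tag{6}$$

The test dictionary of [1] is the equal magnitude case with $q=3$. There is no condition on $\sigma_M$, so $O(k\log(en/k))$ Gaussian measurements suffice for it [14]. For Gaussian $M$ one could also recover $x_0$ as an ordinary sparse vector. That route needs the ordinary RIP and does not produce a sparse representation in $D$.

The theorem follows from four lemmas. The first concerns extension, the next two concern pruning, and the last combines them.

*Lemma 4.3:* The set $S'=\mathrm{Extend}(S)$ contains $S$, has at most $261k$ additional atoms, and satisfies

$$E_z(S')\le\tfrac12E_z(S)+\tfrac12E_z(S\cup T)\qquad\text{for all }|T|\le k. \tag{7}$$

*Proof:* Consider one step, in the contracted instance. Suppose $T$ has gain $\Gamma>0$. We show that some candidate has gain per edge at least $\Gamma/(256k)$.

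Gains add over components. Hence $T$ has a component $K$ with $\ell\ge1$ edges and gain $g\ge\ell\Gamma/k$. Let $v$ be a vertex of $K$.

If $B(v,\ell)$ is full, its candidate is full and has at most $5\ell$ edges. Its gain is the sum of $z_u^2$ over its vertices, which is at least $\frac12\sum_{u\in K}z_u^2\ge g/2$.

Suppose the ball is balanced. A connected subgraph of it with vertex set $X$ has gain

$$\min_c\sum_{u\in X}(z_u-c\phi_u)^2=\min_c\sum_{u\in X}w_u(p_u-c)^2. \tag{8}$$

Let $W=w(K)$. Choose a value $\theta$ of $p$ such that both $\{p\le\theta\}$ and $\{p\ge\theta\}$ have weight at least $W/2$ in $K$. By (8), $\sum_Kw_u(p_u-\theta)^2\ge g$. After changing the sign of $\phi$ if needed, the vertices with $p_u>\theta$ contribute at least $g/2$ to this sum.

Those among them with $(p_u-\theta)^2<g/(4W)$ contribute at most $g/4$. Let $\theta'$ be the least value of $p$ on the remaining ones. The prizes (4) then satisfy

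$$\pi(K)\ge W/2,\qquad \pi'(K)\ge g/4,\qquad(\theta'-\theta)^2\ge g/(4W).$$

The corresponding candidate is connected and has at most $4\ell$ edges. Its vertex set $X$ has $\pi(X)\ge W/4$ and $\pi'(X)\ge g/8$. We bound the sum in (8) for each $c$.

- If $c\ge(\theta+\theta')/2$, the vertices with $p_u\le\theta$ contribute at least $\frac W4\cdot\frac{(\theta'-\theta)^2}{4}\ge g/64$.
- Otherwise $p_u-c\ge(p_u-\theta)/2$ whenever $p_u\ge\theta'$. These vertices contribute at least $g/32$.

For either kind of ball, the gain per edge is at least $g/(256\ell)\ge\Gamma/(256k)$.

Now let $S_i$ be the successive supports, $H_i$ the added candidates, and $f=E_z(S\cup T)$. By Lemma 2.3, the gain of $T$ at step $i$ is $E_z(S_i)-E_z(S_i\cup T)\ge E_z(S_i)-f$. Therefore

$$E_z(S_{i+1})-f\le\Big(1-\frac{|H_i|}{256k}\Big)\big(E_z(S_i)-f\big).$$

Each $|H_i|\le5k$, which gives the size bound. Once $256k$ atoms have been added, the product of the factors is at most $\exp(-1)<1/2$. If the procedure stops earlier, $T$ has zero gain and $E_z(S_i)\le f$. In both cases (7) holds. □

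Both pruning procedures start by replacing the input $z$ with the vector $z^0$ of its $2k$ largest entries. Every element of $\Sigma_k$ has at most $2k$ nonzeros, so

$$\|z-z^0\|\le\eta_k(z),\qquad\eta_k(z^0)\le2\eta_k(z). \tag{9}$$

*Lemma 4.4:* Let $J=\lfloor\log_{4/3}(2k)\rfloor+1$. The procedure of Section III-B is a $(10kJ,\,4\cdot6^J)$-projection.

*Proof:* Consider a phase with signal $z$ and $1\le h\le2k$ terminals. Let $T$ be an optimal support in the current instance, and $\eta^2=E_z(T)$. The phase selects at most $h(2\ell+1)\le4k+3h\le10k$ edges.

The balls $B(v,\ell)$ of the remote terminals are disjoint, and each contains only one terminal. Call a remote terminal *good* if its component $K_v$ in $T$ has at most $\ell$ edges, and *bad* otherwise. The ball of a bad terminal contains at least $\ell$ edges of $T$. So the number $\beta$ of bad terminals is at most $k/\ell\le h/2$.

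Let $v$ be good. If its ball is full, then $z_v\mathbf 1_v$ lies in the span of the edges selected for $v$. Otherwise $K_v$ lies in a balanced ball, and by (3) it contributes

$$z_v^2\phi_v^2\Big/\sum_{u\in K_v}\phi_u^2$$

to $\eta^2$. The squared distance from $z_v\mathbf 1_v$ to the span of the selected tree is the same expression with the tree in place of $K_v$. By Lemma 2.5 it is at most twice as large.

Let $z_{\rm good}$ be the part of $z$ on the good terminals, and let $\Phi$ be the contraction matrix of the phase. The residuals just considered have disjoint supports, so $\|\Phi^*z_{\rm good}\|\le\sqrt2\eta$.

Each terminal that is not remote shares a component with another such terminal. Thus $\Phi^*(z-z_{\rm good})$ has at most $(h-\beta)/2+\beta\le3h/4$ nonzeros. It follows that step 3 discards a vector of norm at most $\sqrt2\eta$. Contraction does not increase $\eta_k$, so the next signal has $\eta_k\le(1+\sqrt2)\eta$.

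The signal vanishes after at most $J$ phases. By Lemma 2.3 and the triangle inequality, the distance from the input to the span of the output is at most the sum of the discarded norms. By (9), this sum is at most $\eta_k$ of the input times

$$1+2\sqrt2\sum_{j=0}^{J-1}(1+\sqrt2)^j\le2(1+\sqrt2)^J.$$

Since $(1+\sqrt2)^2<6$, the claim follows. □

*Lemma 4.5:* For atoms $\mathbf 1_u-\mathbf 1_v$, the procedure of Section III-C is a $(14k,100)$-projection. It yields a $(28k,100)$-projection for every graph dictionary with equal magnitudes within each atom.

*Proof:* For atoms $\mathbf 1_u-\mathbf 1_v$, (3) reads $E_z(S)=\sum_Xz(X)^2/|X|$. Let $z$ be the thresholded and scaled signal, and $T$ an optimal support for it. We first show that if $E_z(T)\le k$, the output has at most $14k$ edges and error at most $5k$.

*Total growth.* The components $K$ of $T$ that meet the support of $z$ have at most $3k$ vertices in total. By Cauchy–Schwarz,

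$$\sum_K|z(K)|\le\sqrt{3k\,E_z(T)}\le2k.$$

Write $\Lambda=\sum_X\lambda_X=\Lambda_1+\Lambda_2$, where $\Lambda_1$ collects the clusters that some edge of $T$ leaves. Loads never exceed one, so $\Lambda_1\le k$.

To bound $\Lambda_2$, follow the quantity $\Psi=\sum_Z|\rho(Z)|$, where $Z$ runs over the current components of $F\cup T$. Initially $\Psi\le2k$, and merges do not increase it. Growth counted in $\Lambda_1$ increases it at rate at most one. A cluster counted in $\Lambda_2$ is itself a component of $F\cup T$, so its growth decreases $\Psi$ at rate exactly one. Since $\Psi\ge0$, we get $\Lambda_2\le2k+\Lambda_1$, and hence $\Lambda\le4k$.

*Deletion.* Once a cluster $X$ is inactive, $\rho$ never changes on it. So the final $\rho$ has $\rho(X)=0$. It is therefore impossible that exactly one edge of $F'$ leaves $X$, as that edge would have coefficient zero.

At any time, shrinking the current clusters to points turns the edges of $F'$ between them into a forest with no inactive leaf. The active clusters thus have average degree at most two. Each edge of $F'$ has load one, and integrating over time as in [13] gives

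$$|F'|=\sum_X\lambda_X\deg_{F'}(X)\le2\Lambda\le8k.$$

Moreover, $\rho$ sums to zero on each component $X$ of $F'$, so

$$\sum_X|z(X)|\le\|z-\rho\|_1\le\Lambda\le4k. \tag{10}$$

*Spreading.* Over the current components, consider

$$\sum_X\big(\lceil|z(X)|\rceil-|X|\big)_+\;+\;\#\{X:z(X)\ne0\}.$$

This starts at no more than $4k+2k$, and neither term increases under a merge. An added edge joins a component with $|X|<|z(X)|$ to another component $X'$. If $z(X')=0$, the first term drops by at least one. Otherwise the second does. So at most $6k$ edges are added.

At the end, a component with $|X|\ge|z(X)|$ has error at most $|z(X)|$. These errors total at most $4k$, because merges do not increase the left side of (10). Every other component is a component of the whole graph, and their errors total at most $E_z(T)\le k$. This proves the bounds $14k$ and $5k$.

*Choice of scale.* Let $\eta=\eta_k(z^0)$. If $\eta>0$, then by (2) one of the scales has $k/4<s^2\eta^2\le k$. Its output has error at most $5k/s^2\le20\eta^2$ on $z^0$. If $\eta=0$, the largest scale gives error at most $2^{-b}$, hence zero. By (9), the constant for the original input is at most $(1+2\sqrt{20})^2<100$.

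*Other signs.* Rescale the atoms so that their nonzeros are $\pm1$, and pass to the double cover. Its vertices are $(u,\pm)$. Define $Q\mathbf 1_{(u,\pm)}=\pm\mathbf 1_u$, so that $QQ^*=2I$. Lift an atom $\sigma\mathbf 1_u+\tau\mathbf 1_v$ to the two atoms

$$\mathbf 1_{(u,\sigma)}-\mathbf 1_{(v,-\tau)},\qquad \mathbf 1_{(v,\tau)}-\mathbf 1_{(u,-\sigma)},$$

and lift $\pm\mathbf 1_u$ to $\mathbf 1_{(u,+)}-\mathbf 1_{(u,-)}$.

The map $Q^*$ sends each atom into the span of its lifts. So for any input $z$, the vector $Q^*z$ is within squared distance $2\eta_k(z)^2$ of a combination of $2k$ lifts. The unsigned case gives a combination $\tilde x$ of at most $28k$ lifts with $\|Q^*z-\tilde x\|^2\le200\eta_k(z)^2$. The map $Q$ sends each lift to a multiple of its atom. Hence $Q\tilde x/2$ uses at most $28k$ atoms, and

$$\|z-Q\tilde x/2\|^2\le\tfrac12\|Q^*z-\tilde x\|^2\le100\eta_k(z)^2.\qquad\square$$

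The last lemma removes the constant $C$. It holds for any dictionary and any extension procedure that enlarges supports and satisfies (7). Its point is that, as long as the optimum has not been matched, $P_Sz$ is close to $\Sigma_k$ on the scale of the *excess* error. Pruning then multiplies only the excess.

*Lemma 4.6:* Let $T$ be an optimal support for $z$, and put $\Delta(S)=E_z(S)-E_z(T)$. In each round of Algorithm 1, either $\Delta(U)\le0$ or $\Delta(R^+)\le\Delta(R)/2$.

*Proof:* Assume $\Delta(U)>0$, and write $\Delta=\Delta(S)$ and $x=P_Sz$. Since $S\subseteq U$, we have $\Delta\ge\Delta(U)>0$ and

$$\|P_Uz-x\|^2=E_z(S)-E_z(U)<\Delta. \tag{11}$$

Put $a=E_z(S)-E_z(S\cup T)$. The set $U$ contains $\mathrm{Extend}(S)$, so (7) and (11) give $a<2\Delta$. By Pythagoras,

$$\|P_{S\cup T}z-x\|^2=a<2\Delta,\qquad\|P_{S\cup T}z-P_Tz\|^2=a-\Delta<\Delta.$$

Hence $\eta_k(x)^2\le\|x-P_Tz\|^2<6\Delta$. The vector $x'=P_{R^+}x$ therefore satisfies $\|x-x'\|^2\le6C\Delta$.

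As $x'$ lies in the span of $U$,

$$E_z(R^+)\le\|z-x'\|^2=E_z(U)+\|P_Uz-x'\|^2.$$

Subtracting $E_z(T)$ and using (11), we obtain

$$\Delta(R^+)\le\Delta+(1+\sqrt{6C})^2\Delta\le13C\Delta.$$

Finally, (7) and $E_z(S\cup T)\le E_z(T)$ show that each extension at least halves the excess. So $\Delta\le2^{-L}\Delta(R)\le\Delta(R)/(26C)$. □

*Proof of Theorem 4.1:* Suppose every recorded set has positive excess. Initially $\Delta(\emptyset)\le2^b$. By Lemma 4.6, the last round has $\Delta(R^+)\le2^{-b}$. Since $R^+\subseteq U$, this gives $0<\Delta(U)\le2^{-b}$, contradicting (2). This proves (5).

Every recorded set has at most $2N+261k(L+1)$ atoms. With Lemma 4.4 this is $O(k\log(2k))$, and with Lemma 4.5 it is $O(k)$.

There are polynomially many calls to polynomial time procedures. The input of each call is determined by the original data and a subset of the atoms, so its length stays polynomial. □

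*Proof of Corollary 4.2:* Every $k$-sparse signal of $D$ is a $qk$-sparse signal of $D_1$. Theorem 4.1, applied to $D_1$, gives the projection.

The rest is the standard IHT argument [19]. Put $r^t=\hat x^t-x_0$. Expanding $\|\hat x^t-x_g\|^2\le\|x_0-x_g\|^2$ gives

$$\|r^t\|^2\le2\langle r^t,(I-M^*M)r^{t-1}\rangle+2\langle Mr^t,e\rangle.$$

Both $r^t$ and $r^{t-1}$ lie in the span of one set of at most $2N+k$ atoms. Thus $\|r^t\|\le2\delta\|r^{t-1}\|+2\sqrt{1+\delta}\|e\|$, and (6) follows by iteration. □

## V. Limits of Efficient Projection

We first check that two standard selection rules cannot replace Algorithm 1, even for atoms $\mathbf 1_u-\mathbf 1_v$. Take a path with $r\ge2$ edges. Attach vertices $s_1,\dots,s_r$ to one end and $t_1,\dots,t_r$ to the other. Also join each $s_i$ to $t_i$ by a separate path with $r+1$ edges. The signal $z=\sum_i(\mathbf 1_{s_i}-\mathbf 1_{t_i})$ is $k$-sparse for $k=3r$, so a near optimal projection must reproduce it exactly.

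Representations of $z$ are flows from the $s_i$ to the $t_i$, and the separate paths are the only shortest routes. Hence $\ell_1$ minimization returns $r(r+1)>k^2/9$ atoms. Thresholding prefers the edges incident to the support of $z$, and these do not span $z$. Attaching enough leaves to $s_1$ makes it fail for any budget that depends on $k$ alone.

We now turn to arbitrary algorithms. Below, $D$ is part of the input, and $C$ may be any finite function of the input.

*Theorem 5.1:* Unless P = NP, the following hold.

1. For some $\epsilon_0>0$, there is no polynomial time $((1+\epsilon_0)k,C)$-projection for dictionaries with atoms $\mathbf 1_u-\mathbf 1_v$.
2. For every constant $\zeta$, there is no polynomial time $(\zeta k,C)$-projection for dictionaries with at most three nonzeros per atom, all equal to $\pm1$.

*Proof:* If $z\in\Sigma_k$, the returned atoms must span $z$. By trying every $k$, we therefore obtain an approximation algorithm for the sparsest exact representation.

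1) Given terminals $v_0,\dots,v_r$ in a graph, let $z=\sum_{i=1}^r(\mathbf 1_{v_i}-\mathbf 1_{v_0})$. An edge set spans $z$ exactly when it connects all terminals. The Steiner tree problem with edge lengths 1 and 2 is APX-hard [20], and subdividing edges gives the unit length case.

2) Given $A\in\mathbb R^{d\times n}$ with $d\ge2$, introduce new coordinates $(i,j)$ and the atoms

$$A_{ij}\mathbf 1_i+\mathbf 1_{(i,j)}-\mathbf 1_{(i+1,j)},\qquad 1\le i\le d,\quad 1\le j\le n,$$

where $i+1$ is taken cyclically. A combination of them vanishes on the new coordinates exactly when, for each $j$, all $d$ coefficients agree. So representations of $(z,0)$ correspond to solutions of $A\alpha=z$, with the sparsity multiplied by $d$.

For every constant $c$, it is NP-hard to distinguish set systems with an exact cover by $K$ sets from those with no cover by fewer than $cK$ sets [21], [22]. Take $c>\zeta$, let $A$ be the incidence matrix, and let $z$ be the all-ones vector. An exact cover gives a solution of $A\alpha=z$, and the support of any solution is a cover. A $\zeta$-approximation would distinguish the two cases. □

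## VI. Conclusion

Dictionaries with two nonzeros per atom admit an efficient projection that matches the best $k$-term error, whatever their coherence and linear dependencies. For the dictionary on which SSIHT was tested, the support grows by a constant factor and the recovery guarantee needs only the D-RIP. With three nonzeros per atom, no constant factor is achievable in general unless P = NP.

Two points remain open. We do not know whether the factor $\log k$ is needed for unequal magnitudes. Our constants are also large: for equal magnitudes the proof gives $28k$ atoms with $C=100$, but about $3500k$ atoms with $C=1$. We have not optimized them or tested the scheme numerically.

## References

[1] R. Giryes and M. Elad, "Iterative hard thresholding with near optimal projection for signal recovery," in *SampTA*, 2013.

[2] M. A. Davenport, D. Needell, and M. B. Wakin, "Signal space CoSaMP for sparse recovery with redundant dictionaries," *IEEE Trans. Inf. Theory*, 2013.

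[3] M. Golbabaee and M. E. Davies, "Inexact gradient projection and fast data driven compressed sensing," arXiv:1706.00092.

[4] R. Giryes and D. Needell, "Greedy signal space methods for incoherence and beyond," *Appl. Comput. Harmon. Anal.*, 2015.

[5] X. Gu, D. Needell, and S. Tu, "A note on practical approximate projection schemes in signal space methods," arXiv:1511.03763.

[6] K. Axiotis and M. Sviridenko, "Sparse convex optimization via adaptively regularized hard thresholding," *J. Mach. Learn. Res.*, 2021.

[7] H. Lin, V. Mirrokni, and D. P. Woodruff, "The condition-number barrier in sparse least squares," arXiv:2608.02588.

[8] J. A. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "On the power of preconditioning in sparse linear regression," arXiv:2106.09207.

[9] ——, "Feature adaptation for sparse linear regression," arXiv:2305.16892.

[10] D. Foster, H. Karloff, and J. Thaler, "Variable selection is hard," in *COLT*, 2015.

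[11] C. Hegde, P. Indyk, and L. Schmidt, "Approximation algorithms for model-based compressive sensing," *IEEE Trans. Inf. Theory*, 2015.

[12] ——, "A nearly-linear time framework for graph-structured sparsity," in *ICML*, 2015.

[13] M. X. Goemans and D. P. Williamson, "A general approximation technique for constrained forest problems," *SIAM J. Comput.*, 1995.

[14] E. J. Candès, Y. C. Eldar, D. Needell, and P. Randall, "Compressed sensing with coherent and redundant dictionaries," *Appl. Comput. Harmon. Anal.*, 2011.

[15] T. Zaslavsky, "Biased graphs IV: Geometrical realizations," *J. Combin. Theory Ser. B*, 2003.

[16] N. Garg, "Saving an epsilon: A 2-approximation for the k-MST problem in graphs," in *STOC*, 2005.

[17] D. S. Johnson, M. Minkoff, and S. Phillips, "The prize collecting Steiner tree problem: Theory and practice," in *SODA*, 2000.

[18] D. Needell and J. A. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Appl. Comput. Harmon. Anal.*, 2009.

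[19] S. Foucart, "Sparse recovery algorithms: Sufficient conditions in terms of restricted isometry constants," in *Approximation Theory XIII*, 2010.

[20] M. Bern and P. Plassmann, "The Steiner problem with edge lengths 1 and 2," *Inf. Process. Lett.*, 1989.

[21] M. Bellare, S. Goldwasser, C. Lund, and A. Russell, "Efficient probabilistically checkable proofs and applications to approximation," in *STOC*, 1993.

[22] S. Arora, L. Babai, J. Stern, and Z. Sweedyk, "The hardness of approximate optima in lattices, codes, and systems of linear equations," *J. Comput. Syst. Sci.*, 1997.
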